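# LAGRANGE MULTIPLIERS FOR THE CONTROL OF OBSTACLE PROBLEMS: A SHORT PROOF BY CONCAVITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bergounioux and Mignot proved that a modified Lagrange system is solvable for the optimal control of a finite dimensional obstacle problem with quadratic cost. They assume that the operator is a coercive M-matrix, that the control acts freely on some of the nodes, and that the load is nonnegative at the others. We give a short self-contained proof, in which the multipliers are the partial derivatives of one polynomial and their signs come from the concavity of a parabola. The proof also shows that the multiplier of the complementarity constraint can be chosen independently of the load, the target and the optimal solution. In addition, we reduce the verification of their infinite dimensional counter-example to one integration by parts.

**AMS Subject Classification.** 49J40, 49K20, 90C33.

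**Keywords and phrases:** Obstacle problem, optimal control, Lagrange multiplier, exact penalty.

## 1. INTRODUCTION

The state $y$ of an obstacle problem and the reaction $\xi$ of the obstacle satisfy a linear equation together with the conditions $y\ge0$, $\xi\ge0$, $\langle y,\xi\rangle=0$. When such a system is controlled, these conditions violate the usual constraint qualifications, and Lagrange multipliers may fail to exist even in finite dimension. The main existence theorem of Bergounioux and Mignot [3, Th. 2.5] provides multipliers under sign assumptions on the data alone. Our question is whether this theorem can be obtained directly from the minimality of the cost.

The proofs we know all pass through an intermediate optimality system, now called strong stationarity.

- Conical differentiability or a generalized cost functional (Mignot [11], Mignot and Puel [12]). This is the route of [3]. The uncontrolled nodes are eliminated by a Schur complement, and the results of [11, 12] are applied to the reduced problem. The resulting system is converted into a Lagrange system by a discussion of active sets [3, Th. 2.4]. Finally the full adjoint state is rebuilt.
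- Programs with complementarity constraints (Luo, Pang and Ralph [10], Scheel and Scholtes [16]). Once its redundant constraints are removed, the problem satisfies the linear independence condition of this theory, and strong stationarity follows. Flegel and Kanzow [5, 6] gave short proofs of this implication from the multiplier rules of nonlinear programming. (See Harder [7] for a weaker system under weaker assumptions.) This is the shortest route we can assemble from the literature. It needs a multiplier rule, a partition of the indices according to the optimal solution, and the same final conversion.

Our proof uses no multiplier rule, no tangent cone, no partition into active sets and no intermediate system. We take the controlled components of $y$ and $\xi$ as coordinates and add $\rho\langle y,\xi\rangle$ to the cost. For $\rho$ above an explicit constant, the new cost is concave on each segment along which $y_k+\xi_k$ and the other coordinates are fixed. Both ends of such a segment satisfy $y_k\xi_k=0$, so the complementarity constraint can be dropped. What remains is a minimization over an orthant, and its first order condition is the required system.

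Both ingredients have a history. Moving to an end of a segment is the device of Motzkin and Straus [13] and of pipage rounding (Ageev and Sviridenko [1]), and concave penalties for zero-one programs go back to Raghavachari [14]. The bilinear penalty is classical too. Its exactness has been studied through error bounds under strict complementarity [10], near solutions assumed to be strongly stationary (Ralph and Wright [15]), and for multi-affine costs on compact polyhedra (Hu and Liu [8]). Our contribution is to prove global exactness first, by this device, and to read the multipliers from it. From the proof in [3] we keep one observation, reproved below in a line: the reaction vanishes at the uncontrolled nodes.

Section 2 states the finite dimensional results. Section 3 deals with the infinite dimensional counter-example of [3]. All proofs are in Section 4.

## 2. FINITE DIMENSIONAL CASE

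### 2.1. Problem statement

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for Euclidean scalar products and norms, and $e_1,\dots,e_m$ for the canonical basis of $\mathbb R^m$. Inequalities between vectors hold componentwise.

Let $A$ be a real $n\times n$ matrix, not necessarily symmetric, which is coercive: $\langle Ay,y\rangle>0$ for $y\neq0$. Let $B\in\mathbb R^{n\times m}$, $C\in\mathbb R^{\ell\times n}$, $f\in\mathbb R^n$, $z_d\in\mathbb R^\ell$ and $N>0$. For a control $v\in\mathbb R^m$, the obstacle problem in complementarity form is

$$Ay=f+Bv+\xi,\qquad y\ge0,\qquad \xi\ge0,\qquad\langle y,\xi\rangle=0.\tag{2.1}$$

A triple $(\bar y,u,\bar\xi)$ is *optimal* if it minimizes

$$J(y,v)=\frac12|Cy-z_d|^2+\frac N2|v|^2$$

among the solutions $(y,v,\xi)$ of (2.1).

### 2.2. Main results

#### 2.2.1. Existence of multipliers

The following assumption holds in the setting of [3, Th. 2.5], where $A$ is an M-matrix.

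**(H)** We have $1\le m\le n$ and $Bv=(v,0)$. Moreover $A_{ij}\le0$ for $i\ne j$, and $f_i\ge0$ for $i>m$.

Under (H), we denote by $y^1=B^*y$ the vector of the first $m$ components of $y\in\mathbb R^n$.

**Theorem 2.1.** *Assume* (H). *There is a number $\rho_0$, depending only on $A$, $m$, $C$ and $N$, with the following property. For every optimal triple $(\bar y,u,\bar\xi)$ and every real $p_2\le-\rho_0$, there exist $p_1\in\mathbb R^n$ and $p_3,p_4\in\mathbb R^m$ such that*

$$p_3\ge0,\quad\langle p_3,\bar y^1\rangle=0,\qquad p_4\ge0,\quad\langle p_4,\bar\xi^1\rangle=0,\tag{2.2}$$

*and*

$$\begin{aligned}A^*p_1+p_2\bar\xi+Bp_3&=C^*(C\bar y-z_d),\\ B^*p_1&=-Nu,\\ B^*p_1-p_2\bar y^1-p_4&=0.\end{aligned}\tag{2.3}$$

Relations (2.1)–(2.3) are the modified Lagrange system (2.19)–(2.21) of [3]. Theorem 2.1 therefore contains [3, Th. 2.5], which asserts solvability for some $p_2$ depending on the optimal triple. A formula for $\rho_0$ is given in Remark 4.2.

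**Remark 2.2.** For the Laplacian with distributed control, Ahmad Ali, Deckelnick and Hinze [2] show that a stationary point is a global minimizer if it admits a small enough $|p_2|$; see also Christof and Wachsmuth [4]. Theorem 2.1 is a finite dimensional statement in the opposite direction, with a different constant: global minimality yields a multiplier with $|p_2|$ bounded in advance.

#### 2.2.2. Comparison with strong stationarity

The next result is [3, Th. 2.4]. The proof of Theorem 2.1 does not use it. We include it to complete the picture, and its proof is only a condensed form of the original one.

**Theorem 2.3.** *Let $(\bar y,u,\bar\xi)$ solve* (2.1), *where* (H) *is not assumed. Put $g=C^*(C\bar y-z_d)$ and*

$$S=\{\varphi\in\mathbb R^n:\ \varphi_i\ge0\text{ whenever }\bar y_i=0,\ \ \langle\varphi,\bar\xi\rangle=0\}.$$

*For $p_1\in\mathbb R^n$ with $B^*p_1=-Nu$, the following are equivalent.*

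i) *$p_1\in S$, and $\langle A\varphi,p_1\rangle\le\langle g,\varphi\rangle$ for all $\varphi\in S$.*

ii) *There are $p_2\in\mathbb R$ and nonnegative $p_3,p_4\in\mathbb R^n$ such that*

$$\langle p_3,\bar y\rangle=\langle p_4,\bar\xi\rangle=0,\qquad A^*p_1+p_2\bar\xi+p_3=g,\qquad p_1-p_2\bar y-p_4=0.$$

## 3. INFINITE DIMENSIONAL CASE

### 3.1. Problem statement

The following example is due to Bergounioux and Mignot. For $v\in L^2(0,1)$, consider the obstacle problem for $-d^2/dx^2$ in $H^1_0(0,1)$, with obstacle $0$ and load $v-x$. By classical regularity theory [9], its unique solution $y=y(v)$ belongs to $H^2(0,1)$ and is characterized by

$$-y''=v-x+\xi,\qquad y\ge0,\qquad\xi\ge0,\qquad y\xi=0\quad\text{a.e.}\tag{3.1}$$

Writing $\|\cdot\|$ for the norm of $L^2(0,1)$, the cost is

$$J(y,v)=\frac12\|y-\varepsilon\|^2+\frac12\|v\|^2.$$

The Lagrange system at $(\bar y,u,\bar\xi)$ includes the relations

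$$-p_1''+p_2\bar\xi+p_3=\bar y-\varepsilon,\qquad p_1=-u,\qquad p_2\in\mathbb R,\qquad p_3\ge0.\tag{3.2}$$

### 3.2. Main result

**Proposition 3.1.** *Let $0<\varepsilon\le4$. The unique optimal control is $u=0$, with $\bar y=0$ and $\bar\xi(x)=x$. At this point* (3.2) *has no solution.*

In [3, Prop. 4.8], optimality is obtained for a smaller range of $\varepsilon$, by Poincaré and Green function estimates on each component of $\{y>0\}$. We replace these by a single test function.

## 4. PROOFS

### 4.1. Finite dimensional case

#### 4.1.1. Proof of Theorem 2.1

Set

$$P=\{(a,b)\in\mathbb R^m\times\mathbb R^m:\ a\ge0,\ b\ge0\},\qquad D=\{(a,b)\in P:\ \langle a,b\rangle=0\}.$$

**Lemma 4.1.** *Let $F$ be a polynomial of degree at most two on $\mathbb R^m\times\mathbb R^m$. Let $c_k$ be the coefficient of $t^2$ in $F(a+te_k,b-te_k)$, which does not depend on $(a,b)$. If $\rho\ge\max_kc_k$, then every minimizer of $F$ on $D$ minimizes $F_\rho(a,b)=F(a,b)+\rho\langle a,b\rangle$ on $P$.*

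*Proof.* Let $(a,b)\in P$. The function $t\mapsto F_\rho(a+te_k,b-te_k)$ is concave, because its coefficient of $t^2$ is $c_k-\rho\le0$. Its minimum on $[-a_k,b_k]$ is therefore attained at an endpoint. Moving there makes one of the two $k$-th coordinates vanish, keeps the point in $P$, leaves the other coordinates unchanged, and does not increase $F_\rho$. After doing this for $k=1,\dots,m$ we are in $D$, where $F_\rho=F$. Hence $F_\rho(a,b)\ge\inf_DF$. □

*Step 1: coordinates.* Consider the affine map of $\mathbb R^n\times\mathbb R^m\times\mathbb R^m$ into itself given by

$$T(y,v,b)=(Ay-f-Bv-Bb,\ y^1,\ b).$$

If its linear part vanishes at $(y,v,b)$, then $b=0$ and $\langle Ay,y\rangle=\langle v,y^1\rangle=0$, so that $y=0$ and $v=0$. Thus $T$ is bijective, and there is a polynomial $G$ of degree at most two such that

$$J(y,v)=G(T(y,v,b))\qquad\text{for all }(y,v,b).$$

Put $F(a,b)=G(0,a,b)$ and $\rho_0=\max_kc_k$. The data $f$ and $z_d$ do not enter the terms of degree two, so they do not enter $\rho_0$.

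*Step 2: the point $(\bar y^1,\bar\xi^1)$ minimizes $F$ on $D$.* If $\bar\xi_i>0$ for some $i>m$, then $\bar y_i=0$, and (H) gives the contradiction $\bar\xi_i=\sum_{j\ne i}A_{ij}\bar y_j-f_i\le0$. Hence

$$\bar\xi=B\bar\xi^1,\qquad T(\bar y,u,\bar\xi^1)=(0,\bar y^1,\bar\xi^1),\qquad(\bar y^1,\bar\xi^1)\in D.$$

Now let $(a,b)\in D$ and $(y,v,b)=T^{-1}(0,a,b)$. Split $y=y^+-y^-$ into its positive and negative parts. Since $y^1=a\ge0$, we have $B^*y^-=0$. As $y^+$ and $y^-$ have disjoint supports, (H) gives

$$\langle Ay^-,y^-\rangle=\langle Ay^+,y^-\rangle-\langle f,y^-\rangle\le0.$$

So $y\ge0$ by coercivity. Since also $\langle y,Bb\rangle=\langle a,b\rangle=0$, the triple $(y,v,Bb)$ solves (2.1). Therefore

$$F(a,b)=J(y,v)\ge J(\bar y,u)=F(\bar y^1,\bar\xi^1).$$

*Step 3: the multipliers.* Given $p_2\le-\rho_0$, define

$$\Phi(r,a,b)=G(r,a,b)-p_2\langle a,b\rangle,\qquad(p_1,p_3,p_4)=\nabla\Phi(0,\bar y^1,\bar\xi^1).$$

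By Step 2 and Lemma 4.1, the point $(\bar y^1,\bar\xi^1)$ minimizes $\Phi(0,\cdot,\cdot)$ on the orthant $P$. At such a point each partial derivative is nonnegative, and it is zero if the corresponding coordinate is positive. This is (2.2).

Finally, differentiate the identity

$$J(y,v)-p_2\langle y^1,b\rangle=\Phi(Ay-f-Bv-Bb,\ y^1,\ b)$$

at $(\bar y,u,\bar\xi^1)$ with respect to $y$, $v$ and $b$. We get

$$C^*(C\bar y-z_d)-p_2\bar\xi=A^*p_1+Bp_3,\qquad Nu=-B^*p_1,\qquad-p_2\bar y^1=-B^*p_1+p_4.$$

This is (2.3). □

**Remark 4.2** (The constant). Let $h_k\in\mathbb R^n$ be determined by $h_k^1=e_k$ and $(Ah_k)_i=0$ for $i>m$. The direction $(e_k,-e_k)$ for $(a,b)$ corresponds to the direction $(h_k,B^*Ah_k+e_k)$ for $(y,v)$. Hence

$$\rho_0=\frac12\max_{1\le k\le m}\Big(|Ch_k|^2+N\,|B^*Ah_k+e_k|^2\Big).$$

For some data this constant cannot be lowered. Take $n=m=N=1$, $A=3/5$, $C=4/5$, $f=-1$ and $z_d=2$, so that $\rho_0=8/5$. Then $F(a,0)=2+\frac12(a-1)^2$ and $F(0,b)=2+\frac12(b-1)^2$, so $(\bar y,u,\bar\xi)=(0,0,1)$ is optimal. Here (2.3) gives $p_3=-8/5-p_2$, which forces $p_2\le-\rho_0$.

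**Remark 4.3** (Control at every node). If $m=n$, Step 2 needs no sign condition on $A$ or $f$. Together with Theorem 2.3, the proof then recovers the finite dimensional version of the theorem of Mignot and Puel [12] for every coercive $A$.

**Remark 4.4** (Local minimizers). If $u$ is only locally optimal, Step 2 shows that $\bar w=(\bar y^1,\bar\xi^1)$ minimizes $F$ on the part of $D$ within some distance $\delta>0$ of $\bar w$. Put $\kappa=|\nabla F(\bar w)|/\delta$. Since $F$ is convex,

$$F(w)\ge F(\bar w)-\kappa\delta|w-\bar w|\qquad\text{for all }w.$$

So $\bar w$ minimizes $F(w)+\kappa|w-\bar w|^2$ on the whole of $D$. The added term has zero gradient at $\bar w$ and raises each $c_k$ by $2\kappa$. Step 3 therefore gives (2.2) and (2.3) for every $p_2\le-\rho_0-2\kappa$.

#### 4.1.2. Proof of Theorem 2.3

Put $q=g-A^*p_1$. The two equations in ii) prescribe $p_3=q-p_2\bar\xi$ and $p_4=p_1-p_2\bar y$. Because $\langle\bar y,\bar\xi\rangle=0$, the orthogonality relations do not depend on $p_2$. Taking $-p_2$ large, we see that ii) holds if and only if $p_1\in S$ and

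$$\langle q,\bar y\rangle=0,\qquad q_i\ge0\ \text{ whenever }\bar\xi_i=0.\tag{4.1}$$

Condition (4.1) says that $q_i=0$ if $\bar y_i>0$, and $q_i\ge0$ if $\bar y_i=\bar\xi_i=0$. On the other hand, $S$ is a product whose $i$-th factor is $\mathbb R$ if $\bar y_i>0$, is $\{0\}$ if $\bar\xi_i>0$, and is $[0,\infty)$ otherwise. So (4.1) is equivalent to $\langle q,\varphi\rangle\ge0$ for all $\varphi\in S$, which is the inequality in i). □

### 4.2. Infinite dimensional case

#### 4.2.1. Proof of Proposition 3.1

We use the standard fact that $w'=0$ a.e. on $\{w=0\}$ for every $w\in H^1(0,1)$ (see [9]). Applied to $y=y(v)$ and then to $y'$, it gives $y''=0$ a.e. on $\{y=0\}$. On $\{y>0\}$ we have $-y''=v-x$ by (3.1). Integrating by parts against $x(1-x)$ and using $x(v-x)\le v^2/4$, we obtain

$$2\int_0^1y\,dx=-\int_0^1x(1-x)\,y''\,dx=\int_{\{y>0\}}(1-x)\,x(v-x)\,dx\le\frac14\|v\|^2.\tag{4.2}$$

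The control $0$ has state $0$ and reaction $x$. For $0<\varepsilon\le4$, inequality (4.2) gives

$$J(y,v)-J(0,0)=\frac12\|y\|^2+\frac12\|v\|^2-\varepsilon\int_0^1y\,dx\ge\frac12\|y\|^2.$$

So $u=0$ is optimal. Any optimal control must have $y=0$, and then $v=0$.

At this optimum, (3.2) forces $p_1=0$ and $p_3=-\varepsilon-p_2x$. This function is negative near $x=0$, whatever the value of $p_2$. □

**Remark 4.5** (Approximated problems). The bound on $p_2$ in Theorem 2.1 cannot be made uniform in the mesh size. Let $h=1/(n+1)$, $x_i=ih$ and $A=h^{-2}\operatorname{tridiag}(-1,2,-1)$. Take $B=C=I$, $N=1$, $f_i=-x_i$ and $(z_d)_i=\varepsilon\in(0,4]$.

The vector $w_i=x_i(1-x_i)$ satisfies $(Aw)_i=2$, and every state satisfies $(Ay)_i\le0$ wherever $y_i=0$. As in (4.2), we get $2\sum_iy_i=\langle w,Ay\rangle\le\frac14|v|^2$, so $u=0$ is optimal. Then (2.3) gives $p_1=p_4=0$ and $(p_3)_i=-\varepsilon-p_2x_i$. The admissible values of $p_2$ are thus exactly those with $p_2\le-\varepsilon/h$.

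## 5. CONCLUSION

Under the assumptions of Bergounioux and Mignot, the finite dimensional control problem reduces to the minimization of a quadratic polynomial over an orthant. Their modified Lagrange system is the first order condition of that problem, and $-p_2$ is a penalty parameter that can be computed before any optimal control is known. In their continuous example no finite value of $p_2$ is admissible, and its finite difference approximations require $-p_2\ge\varepsilon/h$.
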